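\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pd}{\mathcal{P}}
\newcommand{\smrule}[1]{\stackrel{#1}{\hookrightarrow}}
\newcommand{\by}[1]{\xrightarrow{#1}}

\begin{document}
\title{Reachability Analysis of Self-Modifying Pushdown Systems with a Single Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-modifying pushdown system (SM-PDS) is a pushdown system whose set of active rules changes as it runs. Touili and Ye gave two saturation procedures for this model. Starting from an automaton with no transition into an initial state, they compute all predecessors and all successors of a regular set of configurations. The original correctness proof takes four lemmas, two of them by nested induction. We derive both results from one short, self-contained lemma. The six saturation rules are instances of a single rule, and this rule preserves a single inclusion between sets of words. Two details of the printed rules need correcting. The backward procedure must check that a modifying rule is enabled, and if modifying rules may fire on the empty stack, both procedures must cover that case. We prove the theorems with these corrections and show that neither can be omitted.
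\end{abstract}

\section{Introduction}
A program that overwrites its own instructions has no fixed control flow graph, and malware exploits this to escape static analysis. Touili and Ye \cite{TY19} model such programs by self-modifying pushdown systems. Their main result (Theorems 3 and 4 of \cite{TY19}) is that two saturation procedures, applied to a finite automaton $\A$ with no transition into an initial state, yield automata for $pre^*(L(\A))$ and $post^*(L(\A))$.

The delicate part is to show that these automata do not accept too much. A path may use a newly added transition many times. The usual proof takes such a path apart by a double induction, once for each procedure.

We look instead at the words that \textbf{lead to} a state $q$ of $\A$. Let $K(q)$ be the closure of this set under the steps of the system, taken backward for $pre^*$ and forward for $post^*$. A state created in order to read a word $c$ gets the closure of $\{c\}$. Then every transition $s\by{a}t$, old or new, satisfies
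\[
K(s)\,a\subseteq K(t).
\]
This takes a few lines to check, and the check does not depend on the direction of the analysis or on the kind of rule applied.

The proof concerns the automata that the procedures actually build, and it uses no earlier result. We make two corrections to the rules printed in \cite{TY19}. One adds a missing enabling condition, and the other concerns the empty stack. Both address assumptions that the original proofs make tacitly, and without which the statements are false.

\medskip
\textbf{Outline.}
Sections \ref{sec:model} and \ref{sec:aut} recall the model and the automata. Sections \ref{sec:pre} and \ref{sec:post} state the two procedures and their correctness theorems. The whole proof is in Section \ref{sec:proof}. Section \ref{sec:comp} compares it with earlier proofs and justifies the corrections.

\medskip
\textbf{Related Work.}
That prefix rewriting preserves regularity goes back to B\"uchi \cite{Buc64}, with a polynomial construction by Caucal \cite{Cau92}. The symmetry between forward and backward rewriting is classical in that setting. So is the use of states that stand for parts of rules, as in ground rewriting \cite{DT90}.

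The procedures of \cite{TY19} extend those of \cite{BEM97,FWW97,EHRS00} for ordinary pushdown systems. Their proofs follow the pattern of \cite{EHRS00,Sch02}, and the Isabelle formalization \cite{SSST22} also follows \cite{Sch02}.

Two works are closest to ours. Carayol and Hague \cite{CH14} give a short account of $pre^*$. They obtain one inclusion from a closure argument, which we reuse, and the other from two invariants on transitions. They also remark that the $post^*$ procedure resembles $pre^*$ on an inverted system. Hague and Ong \cite{HO09,HO10} introduced \emph{valuation soundness} for games and the $\mu$-calculus: each state is assigned the set of words it may accept, and transitions are checked one at a time. Our invariant is a mirror image of theirs, on the words read before a state.

Another approach regards the transitions of the automaton as additional pushdown rules. Terepeta, Nielson and Nielson \cite{TNN13} do this separately for each direction. Dowek and Jiang \cite{DJ14} do it for backward reachability in alternating systems, and conclude by cut elimination.

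Our contribution is the choice of the sets $K(q)$ and of one common saturation rule, which together reduce both theorems to a single check.

\section{Self-modifying Pushdown Systems}\label{sec:model}

\subsection{Definition}
\begin{definition}[\cite{TY19}]
An SM-PDS $\Pd=(P,\Gamma,\Delta,\Delta_c)$ consists of four finite sets: control points $P$, stack symbols $\Gamma$, ordinary rules $\Delta$ and modifying rules $\Delta_c$. An ordinary rule has the form $\langle p,\gamma\rangle\hookrightarrow\langle p',w\rangle$ and a modifying rule has the form $p\smrule{(r_1,r_2)}p'$. Here $p,p'\in P$, $\gamma\in\Gamma$, $w\in\Gamma^*$ and $r_1,r_2\in\Delta\cup\Delta_c$.
\end{definition}

A \textbf{phase} $\theta\subseteq\Delta\cup\Delta_c$ lists the active rules. Put $X=P\times2^{\Delta\cup\Delta_c}$. We write the configuration with control point $p$, phase $\theta$ and stack $w$ as the word $(p,\theta)w\in X\Gamma^*$.

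Write $(p,\theta)\rhd(p',\theta')$ if some modifying rule $r=p\smrule{(r_1,r_2)}p'$ satisfies
\[
r,r_1\in\theta\quad\text{and}\quad\theta'=(\theta\setminus\{r_1\})\cup\{r_2\}.
\]
The system has two kinds of steps, where $z\in\Gamma^*$:
\begin{enumerate}
\item $(p,\theta)\gamma z\Rightarrow(p',\theta)wz$ if the rule $\langle p,\gamma\rangle\hookrightarrow\langle p',w\rangle$ is in $\theta$;
\item $xz\Rightarrow x'z$ if $x\rhd x'$.
\end{enumerate}
The set $pre^*(C)$ consists of the configurations that reach $C$ in zero or more steps, and $post^*(C)$ of those reached from $C$.

There are two conventions for steps of the second kind. The \textbf{strict} one requires $z\ne\epsilon$, and the \textbf{liberal} one does not. The definition in \cite{TY19} is liberal, while its saturation rules and proofs are written for the strict convention. We treat both at once by setting
\[
G=\Gamma\ \text{(strict)},\qquad G=\Gamma\cup\{\epsilon\}\ \text{(liberal)}.
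\]

\begin{example}\label{ex:run}
Take $r_1=\langle p,\gamma\rangle\hookrightarrow\langle p,\gamma\gamma\rangle$, $r_2=\langle p,\gamma\rangle\hookrightarrow\langle p,\epsilon\rangle$ and $r=p\smrule{(r_1,r_2)}p$, with the strict convention. Let $x=(p,\{r,r_1\})$ and $y=(p,\{r,r_2\})$. In the run $x\gamma\Rightarrow x\gamma\gamma\Rightarrow y\gamma\gamma\Rightarrow y\gamma$, the system pushes, overwrites its push by a pop, and pops.
\end{example}

\subsection{From SM-PDSs to prefix rewriting}
A finite set $R\subseteq X\Gamma^*\times X\Gamma^*$ \textbf{rewrites} $uz$ to $vz$ whenever $(u,v)\in R$ and $z\in\Gamma^*$. Let $\overline{C}$ be the set of words obtained from $C\subseteq X\Gamma^*$ by zero or more rewritings, and call $C$ \textbf{closed} if $\overline C=C$. A sequence of rewritings stays valid when a symbol is appended to all its words. Hence, for $a\in\Gamma\cup\{\epsilon\}$,
\begin{equation}\label{eq:append}
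\text{if $D$ is closed and $Ca\subseteq D$, then $\overline{C}\,a\subseteq D$.}
\end{equation}

By definition, the steps of $\Pd$ are the rewritings by the set $R_\Pd$ of the following pairs:
\begin{itemize}
\item \emph{ordinary pairs} $\big((p,\theta)\gamma,\,(p',\theta)w\big)$, for each phase $\theta$ and each rule $\langle p,\gamma\rangle\hookrightarrow\langle p',w\rangle$ in $\theta$;
\item \emph{modifying pairs} $(xa,\,x'a)$, for $x\rhd x'$ and $a\in G$.
\end{itemize}
So $\overline C=post^*(C)$ when $R=R_\Pd$, and $\overline C=pre^*(C)$ when $R$ is the set $R_\Pd^{-1}$ of reversed pairs.

\section{Representing sets of configurations}\label{sec:aut}
\begin{definition}
A $\Pd$-automaton $\A=(Q,\Gamma,T,X,F)$ is a finite automaton with initial states $X\subseteq Q$, final states $F\subseteq Q$ and transitions $T\subseteq Q\times(\Gamma\cup\{\epsilon\})\times Q$.
\end{definition}

For a set $U$ of transitions, $s\by{w}_U t$ means that some path in $U$ from $s$ to $t$, possibly empty, spells $w$. The configurations that \textbf{lead to} a state $q$ form the set
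\[
L_U(q)=\{xw : x\in X,\ x\by{w}_U q\}.
\]
The automaton recognizes $L(\A)=\bigcup_{q\in F}L_T(q)$.

As in \cite{TY19}, we require that no transition of the input automaton enters an initial state. This loses no generality: give each initial state a non-initial copy, with the same outgoing transitions and the same final status, and redirect all incoming transitions to the copy.

Each procedure below starts from $T'=T$ and applies its rules, in any order, until they add nothing new. The initial and final states do not change.

\section{Computation of $pre^*$ images}\label{sec:pre}
The automaton $\A_{pre^*}$ is obtained with two rules.
\begin{enumerate}
\item[$\alpha_1$:] If $\langle p,\gamma\rangle\hookrightarrow\langle p',w\rangle$ is in $\theta$ and $(p',\theta)\by{w}_{T'}q$, add $((p,\theta),\gamma,q)$.
\item[$\alpha_2$:] If $x\rhd x'$, $a\in G$ and $x'\by{a}_{T'}q$, add $(x,a,q)$.
\end{enumerate}
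Both say that when the result of a step leads to $q$, its origin must lead to $q$ as well.

\begin{theorem}\label{thm:pre}
Suppose that no transition of $\A$ enters an initial state. Then, under either convention and with the corresponding $G$, we have $L(\A_{pre^*})=pre^*(L(\A))$.
\end{theorem}

\begin{example}
For the system of Example \ref{ex:run}, let $T=\{(y,\gamma,f)\}$ and $F=\{f\}$. We list the new transitions out of $x$ and $y$. Rule $\alpha_1$ adds $(y,\gamma,y)$, and $\alpha_2$ adds $(x,\gamma,y)$ and $(x,\gamma,f)$. The stacks accepted from each of $x$ and $y$ are those in $\gamma^+$.
\end{example}

\section{Computation of $post^*$ images}\label{sec:post}
Here, as in \cite{TY19}, every ordinary rule $\langle p,\gamma\rangle\hookrightarrow\langle p',w\rangle$ has $|w|\le2$. The automaton $\A_{post^*}$ is obtained with four rules. The first three apply when such a rule is in $\theta$ and $(p,\theta)\by{\gamma}_{T'}q$. In them, $x'$ stands for $(p',\theta)$.
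\begin{enumerate}
\item[$\beta_1$:] If $w=\epsilon$, add $(x',\epsilon,q)$.
\item[$\beta_2$:] If $w=\gamma_1$, add $(x',\gamma_1,q)$.
\item[$\beta_3$:] If $w=\gamma_1\gamma_2$, add $(x',\gamma_1,[x'\gamma_1])$ and $([x'\gamma_1],\gamma_2,q)$.
\end{enumerate}
The state $[x'\gamma_1]$ lies outside $Q$ and depends only on the word $x'\gamma_1$. It is called $q^{\theta}_{p'\gamma_1}$ in \cite{TY19}. The last rule handles modifications.
\begin{enumerate}
\item[$\beta_4$:] If $x\rhd x'$, $a\in G$ and $x\by{a}_{T'}q$, add $(x',a,q)$.
\end{enumerate}

\begin{theorem}\label{thm:post}
Suppose that no transition of $\A$ enters an initial state and that ordinary rules push at most two symbols. Then, under either convention and with the corresponding $G$, we have $L(\A_{post^*})=post^*(L(\A))$.
\end{theorem}

\begin{example}
For the system of Example \ref{ex:run}, let $T=\{(x,\gamma,f)\}$ and $F=\{f\}$. Rule $\beta_3$ adds $x\by{\gamma}[x\gamma]\by{\gamma}f$ and then a $\gamma$-loop on $[x\gamma]$. Rule $\beta_4$ joins $y$ to $f$ and to $[x\gamma]$ by $\gamma$-transitions, and $\beta_1$ does so by $\epsilon$-transitions. The result recognizes $x\gamma^+\cup y\gamma^*$.
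\end{example}

\section{Proof of Theorems \ref{thm:pre} and \ref{thm:post}}\label{sec:proof}
Fix any finite $R\subseteq X\Gamma^*\times X\Gamma^*$. Put $[x]=x$ for $x\in X$. For each longer word $c\in X\Gamma^*$, let $[c]$ be a separate state outside $Q$, created when first used. Consider the following saturation rule.
\begin{enumerate}
\item[$\sigma$:] If $(u,v)\in R$ and $u\in L_{T'}(q)$, where $v=x\gamma_1\cdots\gamma_n$, add the path
\[
x\by{\gamma_1}[x\gamma_1]\by{\gamma_2}\cdots[x\gamma_1\cdots\gamma_{n-1}]\by{\gamma_n}q.
\]
For $n=1$ this is $(x,\gamma_1,q)$, and for $n=0$ it is $(x,\epsilon,q)$.
\end{enumerate}
In words: if $u$ leads to $q$, make $v$ lead to $q$. Only prefixes of the finitely many words $v$ give new states, so saturation terminates.

\begin{lemma}\label{lem}
Suppose that no transition of $\A$ enters an initial state, and let $T'$ be obtained by saturating $T$ with $\sigma$. Then $L_{T'}(q)=\overline{L_T(q)}$ for every $q\in Q$.
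\end{lemma}

\begin{proof}
($\supseteq$) The set $L_{T'}(q)$ contains $L_T(q)$, so it suffices to show that it is closed. Let $(u,v)\in R$ and $uz\in L_{T'}(q)$. Then $u$ leads to a state $s$ with $s\by{z}_{T'}q$. Since $T'$ is saturated, $v$ also leads to $s$, and so $vz\in L_{T'}(q)$.

($\subseteq$) Assign a closed set to every state by
\[
K(q)=\overline{L_T(q)}\quad(q\in Q),\qquad K([c])=\overline{\{c\}}.
\]
The two definitions agree on $x\in X$: no transition of $T$ enters $x$, so $L_T(x)=\{x\}$. We claim that, throughout the saturation, every transition $(s,a,t)$ satisfies
\begin{equation}\label{eq:inv}
K(s)\,a\subseteq K(t).
\end{equation}
Whenever this holds for the current $T'$, we can start from $x\in K(x)$ and follow any path, which gives
\begin{equation}\label{eq:path}
L_{T'}(q)\subseteq K(q)\quad\text{for every state $q$.}
\end{equation}
So the claim implies the lemma.

The transitions of $T$ satisfy \eqref{eq:inv} by \eqref{eq:append}, because $L_T(s)a\subseteq L_T(t)\subseteq K(t)$. Suppose that the claim holds so far, and that $\sigma$ is applied to $(u,v)$ and $q$. By \eqref{eq:path} we have $u\in K(q)$, and hence $v\in K(q)$. Each added transition has the form $([c],a,t)$, where either $t=[ca]$, or $t=q$ and $ca=v$. Either way $ca\in K(t)$, and \eqref{eq:append} gives $K([c])\,a\subseteq K(t)$.
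\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:pre} and \ref{thm:post}]
Taking the union over $q\in F$ in Lemma \ref{lem}, saturation with $\sigma$ yields an automaton for $\overline{L(\A)}$.

For $R=R_\Pd^{-1}$ this set is $pre^*(L(\A))$. Rule $\sigma$ is then $\alpha_1$ on the reversed ordinary pairs and $\alpha_2$ on the reversed modifying pairs.

For $R=R_\Pd$ it is $post^*(L(\A))$. Rule $\sigma$ is then $\beta_1,\beta_2,\beta_3$ on the ordinary pairs with $n=0,1,2$, and $\beta_4$ on the modifying pairs.
\end{proof}

If $\sigma$ is used in place of $\beta_1$--$\beta_3$, the same proof gives Theorem \ref{thm:post} for pushes of any length. We also did not need the assumption, made in \cite{TY19} for $pre^*$, that no modifying rule removes itself.

\section{Comparisons}\label{sec:comp}

\subsection{This proof vs.\ earlier proofs}
The first paragraph of the proof of Lemma \ref{lem} replaces Lemmas 1 and 3 of \cite{TY19}. Inclusion \eqref{eq:path} gives both clauses of its Lemma 2 when $R=R_\Pd^{-1}$, and both clauses of its Lemma 4 when $R=R_\Pd$. Those two lemmas are proved there by induction on the number of added transitions, with an inner induction on the number of uses of the last one and a case analysis on the rule that added it. Here the sets $K(q)$ are fixed before saturation begins, so it does not matter how often a path uses a transition.

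The short argument of \cite{CH14} covers $pre^*$ only, and has one invariant for transitions into initial states and another for the rest. For a transition $(x,\gamma,t)$, both follow from $x\gamma\in K(t)$. Looking at the words that lead to a state removes this distinction, and covers $post^*$ with its extra states at the same time.

Unlike \cite{HO10}, we need no separate argument for the reverse direction. Unlike \cite{TNN13,DJ14}, we do not merge the system and the automaton into an auxiliary system whose runs must be related to the original ones. We also need neither the normal form nor the cut elimination of \cite{DJ14}. These works treat richer settings, and the comparison concerns plain reachability only.

\subsection{The rules above vs.\ the printed rules}
Rules $\alpha_1$ and $\beta_1$--$\beta_3$ are those of \cite{TY19}, and so is $\beta_4$ when $G=\Gamma$. We read the premise of $\alpha_2$ as a path, as in the other five rules. For $G=\Gamma$ this matters only if $\A$ has $\epsilon$-transitions. The two corrections are as follows.

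\medskip
\textbf{The enabling condition.}
Let $r=p\smrule{(r_1,r_2)}p'$, and let $\theta$ and $\theta'$ be the phases before and after the step. The printed $\alpha_2$ requires $\theta'=(\theta\setminus\{r_1\})\cup\{r_2\}$ and $r,r_2\in\theta'$. We add $r,r_1\in\theta$. This makes $r,r_2\in\theta'$ automatic under the assumption $r\neq r_1$ of \cite{TY19}.

The original proof uses the added condition when it fires $r$ from $\theta$, and the theorem fails without it. Let $r_1\ne r_2$ be ordinary rules at a third control point, let $p\neq p'$ and $\theta=\theta'=\{r,r_2\}$, and let $T=\{((p',\theta),\gamma,f)\}$ with $F=\{f\}$. Read literally, the printed rule makes the automaton accept $(p,\theta)\gamma$. This configuration is not in $L(\A)$ and has no successor.

\medskip
\textbf{The empty stack.}
The printed $\alpha_2$ and $\beta_4$ use $G=\Gamma$. With the liberal convention this can lose configurations. Take three distinct control points and the rules
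\[
r_1=\langle p_0,\gamma\rangle\hookrightarrow\langle p_1,\epsilon\rangle,\qquad r=p_1\smrule{(r_1,r_1)}p_2.
\]
With $x_i=(p_i,\{r,r_1\})$ we have $x_0\gamma\Rightarrow x_1\Rightarrow x_2$. Let $F=\{f\}$. From $T=\{(x_0,\gamma,f)\}$, the printed $\beta_4$ never applies and the successor $x_2$ is missed. From $T=\{(x_2,\epsilon,f)\}$, the printed $\alpha_2$ never applies and the predecessor $x_0\gamma$ is missed.

Theorems \ref{thm:pre} and \ref{thm:post} show that allowing $a=\epsilon$ repairs this completely. They also show what remains true if one keeps $G=\Gamma$ with the liberal convention. An empty stack stays empty, so a run that ends with a nonempty stack is a strict run. Hence $\A_{post^*}$ is still correct on all configurations with nonempty stack, and $\A_{pre^*}$ is still correct whenever $L(\A)$ contains no configuration with empty stack.

\end{document}
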